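# Callback Typestates with Hidden Counters and Tables: Polynomial-Time Learning under Width and Distinguisher Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Event-driven classes count pending requests, remember arguments, and keep a status for each request identifier. Their protocols are therefore often infinite-state, and L\* can learn only a finite fragment of them.

We give an exact learning algorithm for classes with any number of hidden integer counters, registers and tables. Methods branch on equality tests, and update fields by increments and by assignments with acyclic data flow. We fix two constants. The *width* bounds the fields read by a call, its tests, and the depth of data flow. The *distinguisher bound* limits the length of the tests needed to reveal the effect of a call. With membership and equivalence queries, the algorithm runs in time polynomial in the size of the interface, the size of the counterexamples, and the number of distinct responses to the short tests. The last dependence disappears if all state is kept in fields and each pair of branches with different effects has a fixed separating test. The result is an executable simulator of the class.

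The theorem covers unbounded Petri nets of bounded fan-in, with inhibitor and reset arcs. Under cryptographic assumptions, polynomial-time learning fails if the distinguisher bound is dropped or any of three simple further updates is allowed.

## 1 Introduction

A callback typestate describes the order in which a client may invoke the methods of a class and receive its callbacks. Radhakrishna et al. [1] learn such typestates for Android classes with L\* [2]. Their method rests on the *distinguisher bound*: in a well-designed interface, very short tests tell any two states apart. Length two sufficed in all their experiments.

**Typestates with hidden data.** That work leaves three difficulties open.

- A class that answers each request with a callback has a non-regular protocol, so learning is restricted to one pending request.
- Arguments are handled by choosing a few values by hand.
- A class with many loosely coupled parts has exponentially many states.

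In each case the class stores data in fields that the learner cannot see. We ask whether short distinguishing tests still make learning tractable. They cannot identify the state, since no short test separates 100 pending requests from 101. They can, however, reveal which branch a call takes. For the updates that we consider, this is enough.

**Approach.** We treat the constants in the unknown code as variables. Replaying a history then amounts to asking whether certain low-degree polynomials in these variables vanish. There are many such questions, but only a bounded number are answered "nonzero". The learner answers "nonzero" unless it has evidence to the contrary. After a wrong prediction, it cannot tell which answer was at fault. It can nevertheless write down a new polynomial equation that holds in every case. A dimension count bounds the number of wrong predictions.

**Results.** Fix the width and the distinguisher bound, both defined in Section 3. Theorem 4 gives an exact learner with polynomial running time. In general, the polynomial depends on the number of distinct *profiles*, that is, responses to all short tests. For a finite machine, this is the number of states. Under a *uniform* distinguisher bound, there is no such dependence. In both cases, the bound on equivalence queries is independent of the number of fields, the size of the constants, and the length of the counterexamples.

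To our knowledge, this is the first polynomial-time exact learner for interfaces with unboundedly many hidden counters, registers and tables. It has several limitations. Unlike the method of [1], it needs counterexamples or sampled client runs, which is unavoidable. Its output is a simulator rather than a readable automaton. Its exponent is large, and we have not implemented it.

**Contributions.** (a) We extend the distinguisher bound to infinite-state typestates. (b) We give a polynomial-time learner for fixed width and distinguisher bound. (c) We show, mostly under cryptographic assumptions, that several relaxations of the model make learning intractable.

## 2 Illustrative Example

Consider a request manager with scalar fields `phase` and `pending` and a table `live`, all initially zero.

```
request(id):  if phase = 0 and live[id] = 0 and pending ≠ LIMIT
              then live[id] := 1; pending += 1; ok      else err
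cancel(id):   if live[id] = 1
              then live[id] := 0; pending += -1; ok     else ok
onResult(id): if live[id] = 1
              then live[id] := 0; pending += -1; ok     else quiet
close():      if phase = 0 then phase := 1; ok          else err
onClosed():   if phase = 1 and pending = 0
              then phase := 2; ok                       else quiet
```

The learner sees calls and statuses. It is not told which fields exist, which methods use them, or the value of `LIMIT`.

**Callbacks.** We model a callback as an input that delivers it if it is due, and otherwise answers `quiet`. So the tester must be able to ask for a particular callback. For the deterministic interfaces of [1], it can do so by waiting, and replaying the earlier calls if a different callback arrives. Replay also lets it continue after an error.

**Short tests.** Four of the methods announce through their status whether they changed anything. The method `cancel` does not. Its two branches are still separated by the one-call test `onResult`, run in its place with the same argument.

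**Learning from a wrong prediction.** Suppose a getter returns a hidden flag, and the last call before it was $c$. Let the unknown $s_c$ indicate whether $c$ assigns the flag, and let $v_c$ be the value assigned. The learner supposes that $s_c\ne0$. If the getter returns 1, it records
$$s_c(v_c-1)=0.$$
This holds whether or not the supposition was right. If another history ending in $c$ gives 0, it records $s_cv_c=0$. Subtracting yields $s_c=0$, so from then on the learner looks past $c$ to earlier calls. Section 4.2 generalizes this step.

## 3 The Data Typestate Learning Problem

### 3.1 Definitions and Problem Statement

**Interfaces.** An interface has a finite set $\Sigma$ of methods, a finite set $O=\{1,\dots,|O|\}$ of statuses, and an arity $p$. A *call* is a pair $(a,d)$ with $a\in\Sigma$ and $d=(d_0,\dots,d_p)\in\mathbb Z^{p+1}$, where $d_0=1$ by convention. Each call produces a status and an integer return value.

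**Data typestates.** A *data typestate of width $r$* has a finite set $Q$ of control states, one of them initial, and finitely many *fields*. A field is a table $\mathbb Z\to\mathbb Z$ whose cells initially hold a common integer. Each field has a *level* in $\{1,\dots,r\}$.

A pair $H=(q,a)\in Q\times\Sigma$ is a *handler*. It specifies:

- a key index $\kappa(H,x)\in\{0,\dots,p\}$ for each field $x$. Within $H$, the name $x$ denotes the cell $x[d_{\kappa(H,x)}]$;
- $r$ *operand* fields $y_1,\dots,y_r$. An *expression* is an integer linear form in $d_0,\dots,d_p,y_1,\dots,y_r$;
- $r$ expressions called *guards*.

A field is *scalar* if its key index is always 0. Handlers with fewer operands or guards are padded with dummies.

Let $\beta\in\{0,1\}^r$ record which guards evaluate to zero. The *transition* $\tau=(H,\beta)$ specifies a status, a return expression, and an *effect*. The effect consists of the next control state and one update for each field $x$, of one of two kinds:

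- $x\mathrel{+}=e$, where $e$ mentions no field;
- $x:=e$, where $e$ mentions only fields of lower level than $x$.

All expressions are evaluated before the updates. The update $x\mathrel{+}=0$ leaves $x$ unchanged. The width limits neither the number of fields nor the number that one call writes. The request manager has width 3.

**Problem statement.** The learner knows $\Sigma$, $O$ and $p$. A *membership query* runs a sequence of calls from the initial configuration and returns the outputs. An *equivalence query* submits a simulator, that is, a polynomial-time program mapping call sequences to output sequences. The reply is "correct" or a call sequence on which the simulator is wrong. The goal is to submit a correct simulator.

### 3.2 Distinguisher Bounds

Fix $B\ge1$. A *situation* is a reachable configuration together with an argument vector $d$. A *test* is a nonempty word $u\in\Sigma^*$ of length at most $B$. Its *outcome* in a situation is the sequence of statuses obtained by calling the methods of $u$, each with arguments $d$. The *profile* of the situation lists the outcomes of all tests. Let $S$ be the number of profiles that occur.

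> **Distinguisher bound $B$.** Any two situations with the same profile have the same control state and, for each method, take transitions with the same effect.

For a minimal Mealy machine without fields, this is the bound of [1], and $S=|Q|$. With many fields, $S$ can be exponential. We therefore also use a stronger condition.

> **Uniform distinguisher bound $B$.** There is one control state. For any two transitions of a method with different effects, there is a test whose outcomes in situations taking the first are disjoint from its outcomes in situations taking the second.

Here any finite control is kept in fields, as with `phase`. The learner is not told the separating tests. In particular, a typestate with one control state has uniform bound 1 if each method either succeeds with a fixed effect or reports a refusal and changes nothing.

## 4 Learning Data Typestates

Throughout this section, $r$ and $B$ are constants and $N=|Q|+|\Sigma|+|O|+p$. We first express past branches in terms of profiles (Section 4.1). We then give a general learning rule (Section 4.2) and show that it applies to data typestates (Section 4.3).

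### 4.1 From Profiles to Branches

A *feature* is a 0/1 function of profiles. In general, our features are the indicators of single profiles. Only $S$ of these are ever nonzero on the target. In the uniform case, our features are the conjunctions of fewer than $2^r$ statements of the form "test $u$ has outcome $o$". There are $N^{O(1)}$ of these.

**Lemma 1.** *There are coefficients $\mathsf{dec}_{\tau,\phi}\in\{0,1\}$ with the following property. Take a situation with profile $\sigma$ and a method $a$. Then*
$$\sum_\phi\mathsf{dec}_{\tau,\phi}\,\phi(\sigma)$$
*is 1 for exactly one transition $\tau$ of $a$, and 0 for the others. That transition has the same handler and effect as the one actually taken.*

*Proof.* In general, choose for each occurring profile and each method a transition taken by some situation with that profile. The distinguisher bound gives the claim.

In the uniform case, build a decision tree for $a$. Begin with all $2^r$ transitions as candidates. While two candidates have different effects, branch on the outcome of their separating test. Each outcome is impossible for at least one of the two, so remove one such candidate.

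The tree has depth less than $2^r$, and the transition taken is never removed. Label each leaf with a remaining candidate. Each path is a feature, and each profile follows exactly one path. Put $\mathsf{dec}_{\tau,\phi}=1$ exactly when $\phi$ is a path to a leaf labelled $\tau$. ∎

### 4.2 Learning with Zero Tests

Let $\xi$ be an unknown rational vector. A *$(c,D)$-procedure* is a deterministic algorithm that receives an instance, asks questions "is $f(\xi)=0$?", and finally outputs a polynomial $g$. We require that, whatever answers it is given:

- it runs in polynomial time;
- all its polynomials have rational coefficients and degree at most $D$;
- it receives at most $c$ answers "nonzero".

The *label* of an instance is $g(\xi)$, where $g$ is the output under truthful answers.

Algorithm 1 predicts labels. It keeps a $\mathbb Q$-linear space $Z$ of polynomials, initially $\{0\}$.

```
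Algorithm 1: prediction with zero tests
1  F ← 1
2  run the procedure; on each question f:
3      if F·f ∈ Z then answer "zero"
4      else answer "nonzero" and set F ← F·f
5  let g be the output
6  if F·(g − y) ∈ Z for some rational y then predict y else predict 0
7  on a mistake with true label y*:  Z ← Z + span{F·(g − y*)}
```

**Lemma 2.** *(i) While $1\notin Z$, every mistake increases $\dim Z$. (ii) If all labels come from one vector $\xi$, then every polynomial in $Z$ vanishes at $\xi$. In that case, if the polynomials involve $\nu$ variables in total, there are at most $(\nu+1)^{(c+1)D}$ mistakes.*

*Proof.* (i) Initially $F=1\notin Z$, and line 4 preserves $F\notin Z$. So at most one $y$ satisfies line 6. If $F(g-y^*)$ were already in $Z$, the prediction would have been $y^*$.

(ii) Suppose that $Z$ vanishes at $\xi$, and consider the polynomial added in line 7. If $F(\xi)=0$, it vanishes at $\xi$.

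Otherwise every factor of $F$ is nonzero at $\xi$, so every answer "nonzero" was truthful. An answer "zero" to $f$ was given because $F'f\in Z$ for an earlier value $F'$ of $F$. Since $F'(\xi)\ne0$, we have $f(\xi)=0$. Thus the whole run was truthful, and $g(\xi)=y^*$. Again the added polynomial vanishes at $\xi$.

In particular, $1\notin Z$ throughout. All members of $Z$ have degree at most $(c+1)D$, so (i) gives the bound. ∎

For fixed $c$ and $D$, lines 3 and 6 solve rational linear systems of polynomial size. We store $Z$ as the list of polynomials added so far, so its coefficients do not grow from one round to the next.

### 4.3 From Typestates to Zero Tests

A *history* is a sequence $(a_j,d^j,\sigma_j)_{j=1}^t$. Here $(a_j,d^j)$ is the $j$th call, and $\sigma_j$ is the profile of the configuration before that call with arguments $d^j$. An *instance* consists of a history, an argument vector and a test. It asks for the last status, or the last return value, obtained by running that test after the history.

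**Lemma 3.** *There are constants $c,D$, depending only on $r$ and $B$, and for each $n$ a $(c,D)$-procedure with the following property. For every target with at most $n$ control states, there is a vector $\xi$ such that the label of every instance is its correct answer. The procedure does not depend on the target. Its time is polynomial in $n$, $|\Sigma|$, $|O|$, $p$ and the size of the instance.*

*Proof.*

**Naming the fields.** Number the control states $1,\dots,n$, with 1 initial, adding unreachable states if necessary. Give every handler private copies of its $r$ operands. A copy has the same level, initial value, key indices and updates as the original. Then delete the originals, which are no longer read. The behavior is unchanged, and Lemma 1 still holds. The fields are now indexed by pairs (handler, operand position), which the procedure can name.

**The unknowns.** The vector $\xi$ lists:

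- the initial values $\mathsf{init}_x$;
- indicators $\mathsf{key}_{H,x,i}$ of $\kappa(H,x)=i$;
- indicators $\mathsf{set}_{\tau,x}$ that $\tau$ assigns $x$ rather than increments it;
- the coefficients $\mathsf{arg}_{\tau,x,i}$ of $d_i$ and $\mathsf{fld}_{\tau,x,i}$ of $y_i$ in that update;
- indicators $\mathsf{next}_{\tau,q}$ of the next control state;
- the statuses, and the coefficients of all guards and return expressions;
- the coefficients $\mathsf{dec}_{\tau,\phi}$.

We use the same names for the corresponding variables.

For a step $j$ of the history and a transition $\tau$ of $a_j$, put
$$\mathsf{took}_{j,\tau}=\sum_\phi\mathsf{dec}_{\tau,\phi}\,\phi(\sigma_j).$$
We number the steps of the test $t+1,t+2,\dots$. Once the procedure has determined the transition of such a step, $\mathsf{took}_{j,\tau}$ is the constant indicator of that transition. In either case, under truthful answers, $\mathsf{took}_{j,\cdot}(\xi)$ selects one transition, with the handler and effect of step $j$.

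**Searches.** To *search* a list of polynomials is to ask about them in order, stopping at the first answer "nonzero". However long the list, a search receives at most one such answer. If a search for a key index or a control state finds nothing, we use the first candidate. This never happens under truthful answers.

**Reading a cell.** We define two mutually recursive routines. The routine $\mathrm{Read}(x,k,m,\ell)$ is to return a polynomial for the value of $x[k]$ after $m$ steps, provided that $x$ has level at most $\ell$.

The routine $\mathrm{Operands}(H,j,\ell)$ treats each operand $y_i$ of $H$ in turn. It searches for the index $h$ with $\mathsf{key}_{H,y_i,h}\ne0$, and computes
$$Y_i=\mathrm{Read}(y_i,d^j_h,j-1,\ell).$$

For $\ell=0$, $\mathrm{Read}$ returns 0. Otherwise, for $j\le m$ and each transition $\tau=(H,\beta)$ of $a_j$, it forms
$$\mathsf{hit}_{j,\tau}=\mathsf{took}_{j,\tau}\sum_{i:\,d^j_i=k}\mathsf{key}_{H,x,i},
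\qquad A_{j,\tau}=\sum_{i=0}^p\mathsf{arg}_{\tau,x,i}\,d^j_i .$$
It searches the polynomials $\mathsf{hit}_{j,\tau}\,\mathsf{set}_{\tau,x}$ in order of decreasing $j$.

- If nothing is found, it sets $j_0=0$ and $V=\mathsf{init}_x$.
- If it finds $(j_0,\tau_0)$, with handler $H_0$, it obtains $Y_1,\dots,Y_r$ from $\mathrm{Operands}(H_0,j_0,\ell-1)$ and sets $V=A_{j_0,\tau_0}+\sum_i\mathsf{fld}_{\tau_0,x,i}Y_i$.

It returns
$$V+\sum_{j=j_0+1}^{m}\sum_\tau\mathsf{hit}_{j,\tau}A_{j,\tau}.$$

We check by induction on $\ell$ that this is correct at $\xi$ under truthful answers. For $\ell=0$ there is nothing to prove. We have $\mathsf{hit}_{j,\tau}(\xi)=1$ exactly when $\tau$ is selected at step $j$ and that step addresses $x[k]$. So the search finds the last assignment to this cell, if there is one.

In that assignment, operands of level below $\ell$ are read correctly by induction. Every other operand has level at least that of $x$, and hence coefficient zero. Thus $V(\xi)$ is the value of the cell after step $j_0$. All later updates to the cell are increments, which mention no field, and the final sum adds them up.

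**Running the test.** For each step $j$ of the test, with method $a$, proceed as follows.

1. If $j=1$, take $q=1$. Otherwise search for the state $q$ with $\sum_\tau\mathsf{took}_{j-1,\tau}\mathsf{next}_{\tau,q}\ne0$.
2. Call $\mathrm{Operands}((q,a),j,r)$.
3. Substitute the results into the $r$ guards and ask about each. This determines the transition.

Output the status variable of the last transition, or its return expression with the operands substituted. Under truthful answers, its value at $\xi$ is the correct answer.

**Bounds.** Whatever the answers, the number $s(\ell)$ of searches in $\mathrm{Read}$ satisfies $s(0)=0$ and $s(\ell)\le1+r(1+s(\ell-1))$. So we may take
$$c=B\bigl(1+r(1+s(r))+r\bigr).$$
The polynomials searched have degree at most 3. By induction, $\mathrm{Read}$ returns a polynomial of degree at most $\ell+2$, so $D=r+3$ suffices. There are constantly many recursive calls. Each handles polynomially many polynomials of bounded degree in polynomially many variables, with coefficients of polynomial bit size. ∎

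### 4.4 Putting It All Together

Let $L$ be the largest bit size of a counterexample together with its true outputs.

**Theorem 4.** *Fix $r$ and $B$. Data typestates of width $r$ are exactly learnable by a deterministic algorithm with membership and equivalence queries, within the following bounds.*

*(a) With distinguisher bound $B$: $(N+S)^{O(1)}$ equivalence queries and time $(N+S+L)^{O(1)}$.*

*(b) With uniform distinguisher bound $B$: $N^{O(1)}$ equivalence queries and time $(N+L)^{O(1)}$.*

*The exponents depend only on $r$ and $B$.*

*Proof.* Suppose first that a bound $n\ge|Q|$ is known. Apply Algorithm 1 to the procedure of Lemma 3.

The current space $Z$ defines a simulator. On a call $(a_j,d^j)$, it uses the history built so far to predict the last status of every test, and the return value of $a_j$. A prediction outside the appropriate range is replaced by a default. The predicted statuses form a profile $\sigma_j$, which includes the status of $a_j$ itself. The simulator outputs that status and the return value, and appends $(a_j,d^j,\sigma_j)$ to its history. This takes polynomial time.

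Given a counterexample with $t$ calls, the learner obtains all its true profiles and return values with at most $t|\Sigma|^B$ membership queries. Some prediction made by the simulator differs from them. At the first step where this happens, the simulator's history is the true history. So the wrong prediction is a mistake of Algorithm 1 on a valid instance, whose label is now known. The learner executes line 7 and submits the new simulator.

On valid instances, the polynomials involve $\nu=(N+n)^{O(1)}S$ variables in case (a), and $\nu=N^{O(1)}$ in case (b), where $n=1$. By Lemma 2, there are at most $(\nu+1)^{(c+1)D}$ counterexamples.

If $|Q|$ is unknown, start with $n=1$. Whenever $1\in Z$, double $n$ and reset $Z$. Lemma 2(i) bounds the length of each phase, even if $n$ is too small. By Lemma 2(ii), no reset occurs once $n\ge|Q|$. ∎

The equivalence oracle is needed only to supply mistakes. On any stream of client runs, the simulator has to be corrected only polynomially often.

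If runs are drawn independently from a fixed distribution, we can use Angluin's conversion [2]. Replace the $i$th equivalence query by $\lceil(i+\ln(1/\eta))/\varepsilon\rceil$ sampled runs. A simulator with error above $\varepsilon$ passes that round with probability at most $\eta e^{-i}$. So the final error is at most $\varepsilon$ with probability at least $1-\eta$.

**Corollary 5.** *For fixed $r$, the following systems are exactly learnable in polynomial time with membership and equivalence queries. In each, an action reports whether it was enabled, and a disabled action changes nothing.*

1. *Petri nets, bounded or not, with hidden places and distinctly named transitions. Reset arcs and weighted output arcs are unrestricted. Each transition has at most $r$ unit input arcs and inhibitor arcs in total.*
2. *Propositional STRIPS instances with hidden fluents and at most $r$ precondition literals per action.*
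3. *Counter machines with any number of hidden counters and one action per instruction, where an executed zero test also reports its result.*

*Proof.* Use one control state and one scalar field per place, fluent or counter. A place is marked exactly when its field is nonzero. A reset followed by an output arc assigns a constant. For counter machines, add a field for the program counter, giving width 2. In each case the status of a call determines its effect, so the uniform bound is 1. ∎

By item 3, the class of Theorem 4(b) can simulate arbitrary computation, and its equivalence problem is undecidable.

## 5 Obstacles to Learning

We now examine the hypotheses of Theorem 4. In this section, a polynomial-time learner may be randomized and need only succeed with probability $2/3$. Its time is polynomial in the bit sizes of the target and the counterexamples. It may submit any polynomial-time simulator.

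Equivalence queries cannot be dropped, even with one method and no state. Let the method report whether its argument equals a secret $n$-bit number. Each call rules out at most one secret, so membership queries alone need exponentially many calls.

The other obstacles are computational. One-way functions give pseudorandom functions [3, 4] and signatures that are unforgeable under chosen-message attack [5].

**From learning to distinguishing.** Both proofs below use the following experiment. Suppose that a learner has time bound $T$. We have $m\ge4T$ *examples*, each a call sequence with a bit proposed as its last status. We answer each equivalence query by going through unused examples until the simulator mispredicts one, and we return that example. We *accept* if the examples run out within $T$ steps of the learner.

If the examples and the membership answers agree with a target in the class, we accept with probability at least $2/3$. If instead each bit is uniform and independent of its prediction, the mispredictions are fair coin tosses. Acceptance requires at most $m/4$ of them, which has probability $o(1)$.

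### 5.1 Hidden Branches

**Theorem 6.** *If one-way functions exist, there is no polynomial-time learner for data typestates of width 3 in any of the following settings:*

*(a) no distinguisher bound is assumed, even if the number of profiles for a given fixed $B$ is polynomial;*

*(b) the distinguisher bound is 1, but need not be uniform;*

*(c) the uniform bound is 1, but membership queries are not allowed.*

Part (b) shows that the dependence on $S$ in Theorem 4(a) cannot be removed.

*Proof.* Take a circuit of fan-in two for a pseudorandom function $\{0,1\}^n\to\{0,1\}$, with the key built into the gate tables. Number its wires $1,\dots,w$ in topological order, inputs first and output last. Use one control state and scalar fields $\mathit{pc},W_1,\dots,W_w$, initially $1,0,\dots,0$.

An input wire $t$ has two methods, one for each bit. A gate wire $t$ has one method, which branches on its two input wires. If $\mathit{pc}=t$, a method for wire $t$ assigns $W_t$, increments $\mathit{pc}$ and answers `ok`. Otherwise it answers `err`. A method `out` has status $W_w$ if $\mathit{pc}=w+1$, and `err` otherwise. All return values are zero.

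A membership query can be answered with one evaluation of the function. As examples, use complete evaluations on random inputs, followed by `out`. For a truly random function, each such input is new except with negligible probability, so its bit is independent of the prediction. The experiment therefore breaks pseudorandomness.

We may assume that there are at least $B$ gates. Then a profile depends only on $\mathit{pc}$ and possibly the output bit. This proves (a).

For (b), add for each input wire a getter whose status is the value of that wire. The profile for $B=1$ now determines $\mathit{pc}$ and the inputs, and hence the configuration. Membership queries can be answered as before.

For (c), add getters for all wires. Two branches with different effects are separated by the method itself or by a getter, so the uniform bound is 1. The examples use no getters, and there are no membership queries to answer. ∎

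### 5.2 Richer Updates

We use the assumption of Daniely and Vardi [6] on Goldreich's generator [7].

> **Local pseudorandom generators.** For every $s>1$ there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Let $z\in\{0,1\}^n$ be uniform, and let $I_1,\dots,I_{n^s}$ be independent uniform $k$-tuples of distinct indices. Given these tuples, no probabilistic polynomial-time algorithm distinguishes the bits $P(z_{I_j})$ from uniform bits with advantage above $1/3$.

**Theorem 7.** *Assume one-way functions and local pseudorandom generators. Data typestates of width 4 with uniform bound 1 have no polynomial-time learner if any one of the following updates is also allowed:*

*(a) $x:=\alpha x$, for any one fixed integer $\alpha\notin\{0,1\}$;*

*(b) $x\mathrel{+}=y$, with $y$ of lower level than $x$;*

*(c) $x:=y$, with no restriction on levels.*

*Moreover, the exponent of the running time in Theorem 4(b) cannot be made independent of $r$.*

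*Proof.* Fix a predicate $P$ on bits $b_1,\dots,b_k$. An *instruction* performs one of two updates, chosen by one bit $b_i$. The two updates may be equal or trivial. We first give, in each case, a finite list of instructions after which $x\ne0$ exactly when $P(b)=1$.

*(a)* Start with $x=0$, and run one block for each $J\subseteq\{1,\dots,k\}$:

1. Multiply by $\alpha$ once for each $i$ with $i\notin J$ or $b_i=0$.
2. Add a constant $c_J$.
3. Multiply by $\alpha$ once for each $i\in J$ with $b_i=1$.

The block maps $x$ to $\alpha^kx+c_J\chi_J(b)$, where $\chi_J(b)=\prod_{i\in J}\alpha^{b_i}$. The final value is a linear combination of the $\chi_J$, in which $c_J$ is scaled by a fixed nonzero power of $\alpha$. Since $\alpha\ne1$, the $\chi_J$ form a basis of the rational-valued functions on $\{0,1\}^k$. Clearing denominators, we can choose integers $c_J$ that make the final value $C\cdot P(b)$ with $C\ne0$.

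*(b)* Start with $x=0$. For each $v\in P^{-1}(1)$, run $y:=1$, then $y:=0$ for each $i$ with $b_i\ne v_i$, then $x\mathrel{+}=y$.

*(c)* Start with $x=1$. For each $v\in P^{-1}(0)$, run $y:=0$, then $y:=x$ for each $i$ with $b_i\ne v_i$, then $x:=y$.

**The target.** We neutralize membership queries with signatures, following Angluin and Kharitonov [8]. Generate signature keys with security parameter $n$. Build a public circuit whose input is a message and a signature. The message encodes a tuple $I$, padded to $n$ bits.

For each instruction, in order, the circuit has $n$ *selector* wires. If the instruction reads $b_i$, its $v$th selector is 1 exactly when $I_i=v$. The last wire $w$ verifies the signature.

Use the fields and input methods of Theorem 6, but make the gates visible. A gate $t$ now has four methods, one for each pair of values of its inputs. Such a method succeeds only if $\mathit{pc}=t$ and the inputs have those values. Otherwise it answers `err` and changes nothing.

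A method that assigns 1 to the $v$th selector of an instruction also performs that instruction's update for the bit $z_v$. The method `out` has no effect. It answers `err` unless $W_w=1$, in which case it reports whether $x\ne0$.

Each method has at most four operands and three guards, and its status determines its effect. So the width is 4 and the uniform bound is 1. After a complete evaluation on a signed tuple $I$, the status of `out` is $P(z_I)$. The target and these evaluations have bit size $O(n^{c_0})$. The implied constant depends on $P$, but $c_0$ depends only on the signature scheme.

**The reduction.** Suppose that a learner has running-time exponent $e$. Choose an integer $s>ec_0$, and take $k$ and $P$ from the assumption. Given $n^s$ labelled tuples, run the experiment, signing each tuple when its example is used.

To answer a membership query, simulate the public circuit. Only `out` with $W_w=1$ depends on $z$. If its message belongs to an example already used, answer with that example's bit. Otherwise the learner has forged a signature, and we reject.

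When the bits are $P(z_{I_j})$, the simulation is faithful unless a forgery occurs. A forgery has negligible probability, since a forger can choose $z$ and the tuples itself and obtain the signatures from its oracle. When the bits are uniform, each is independent of everything the learner sees before predicting it. The distinguishing advantage is therefore at least $2/3-o(1)$, a contradiction.

For the last claim, use $k$ instructions that assign $b_1,\dots,b_k$ to $k$ fields. Let `out` test these fields and $W_w$, and report $P(b)$ when $W_w=1$. This is an ordinary data typestate of width $\max(3,k+1)$ with uniform bound 1. An exponent $e$ valid for every width gives the same contradiction. ∎

## 6 Related Work

The distinguisher bound, and the evidence that it is small in practice, come from [1]. For finite automata it is the degree of distinguishability of Trakhtenbrot and Barzdin [9]. Describing a state by the outcomes of tests is also the basis of diversity-based inference [10]. Here the outcomes determine the next effect but not the state.

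Mathew, Penelle and Sreejith [11] learn deterministic one-counter automata in polynomial time from minimal counterexamples. They need no distinguisher bound, so their class is incomparable with ours. Register automata and extended finite-state machines have been learned by Cassel et al. [12] and by Groz et al. [13]. Those methods produce readable models, but we know of no bound for them that is polynomial in the number of registers.

For concurrent systems, Muscholl and Walukiewicz [14] obtain polynomial bounds for sound deterministic negotiations. Moerman [15] learns products whose components have separately visible outputs. Henry et al. [16] discover an unknown decomposition, and prove correctness and termination. These three models are finite-state.

Gösgens, Jansen and Geffner [17] learn lifted STRIPS models from action traces, assuming that every effect changes the state. Núñez-Molina, Gómez and Geffner [18] train transformers that locate the last action to affect a fluent. Our routine $\mathrm{Read}$ starts from the same last-writer view of a field.

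Lemma 2 draws on three older ideas: learning nested differences of intersection-closed classes [19], converting decision trees of bounded rank to decision lists [20], and linearizing products of constraints [21]. In our setting the tree is computed from the example, and the unknown is the point at which it is evaluated. The lower bounds combine the techniques of [3], [6] and [8].

## 7 Conclusion

Short distinguishing tests remain useful when a typestate is infinite. For fixed width and distinguisher bound, Theorem 4 learns classes with hidden counters, stored arguments and per-identifier tables exactly, in polynomial time. In the uniform case, the cost does not depend on the number of profiles.

Two questions remain open. The first is whether the simulator can be turned efficiently into readable code for useful subclasses. The second is whether guards may use order comparisons as well as equalities.
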